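\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{question}[thm]{Question}
\newtheorem{alg}{Algorithm}

\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Capped}{\textnormal{\textsc{Capped}}}

\title{MAC Advice Brings Two-Facility Location on a Line\\ Below Ratio Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strategyproof $2$-facility location on a line when the mechanism
has a predicted location for every agent, and a $\delta$-fraction of these
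predictions may be arbitrarily wrong. Barak, Gupta and Talgam-Cohen
introduced this model of mostly approximately correct (MAC) advice and
obtained an expected approximation ratio of $3.6+O(\delta)$ for the social
cost. A ratio of $3.519$ has since been achieved with no advice at all.

We give a randomized strategyproof mechanism with MAC advice whose ratio,
for small $\delta$, is $R+O(\delta)$, where
$R=1+\frac{1}{7\ln(7/6)}<1.927$. Its main component is a strategyproof
$R$-approximation for placing a second facility when the first one is
fixed. This component uses no advice, and improves on the previous ratio
of $3$ for that problem.
\end{abstract}

\section{Introduction}

In $2$-facility location on a line, $n$ strategic agents report points in
$\R$, a mechanism opens two facilities, and each agent pays the distance to
the nearer one. The goal is to make truthful reporting optimal while keeping
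the total cost close to the minimum. The proportional mechanism of Lu, Sun,
Wang and Zhu~\cite{LSWZ} achieves ratio $4$. It opens one facility at a
random report, and draws the second with probability proportional to the
distance from the first.

\paragraph{The value of advice.}
Barak, Gupta and Talgam-Cohen~\cite{BGT} asked whether predictions help even
when a $\delta$-fraction of them have unbounded error. Their main theorem
gives ratio $3.6+O(\delta)$. Their mechanism chooses the first facility from
the predictions and keeps the proportional draw for the second. Later, Ma
and Peng~\cite{MP} obtained ratio $11/3$ without predictions, and
Jia~\cite{Jia} lowered this to $(74+4\sqrt3)/23\approx3.519$. The bound
of~\cite{BGT} therefore no longer shows a benefit from advice. Moreover, a
better first facility can help only up to a point.

\begin{example}[The proportional draw loses a factor of $3$]\label{ex}
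Let all predictions be $0$. They are correct except for $N$ agents at $1$
and one agent at $2$, where $N+1\le\delta n$. The optimal pair $\{0,1\}$
costs $1$. With the first facility placed optimally at $0$, the proportional
draw selects $2$ with probability $2/(N+2)$, and its expected cost is
$3N/(N+2)$.
\end{example}

\begin{question}
Can MAC advice give a ratio well below what is known without advice, and in
particular below the factor $3$ of Example~\ref{ex}?
\end{question}

We show that it can give a ratio below $2$.

\subsection{The Model}

We use the model of~\cite{BGT} unchanged. The mechanism sees predictions
$X'$ and the agents' reports. All but a $\delta$-fraction of the predictions
are within $\varepsilon$ of the true locations $X$, and the rest are
adversarial. This promise is used only to bound the cost. Strategyproofness
must hold whether or not the promise is kept.

\subsection{Our Results}

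Throughout the paper,
\[
\theta=\frac16,\qquad \alpha=\frac{1}{7\ln(7/6)}=0.9267\ldots,\qquad
R=1+\alpha .
\]
\begin{enumerate}
\item For \emph{$2$-facility location on a line with MAC advice}, we give an
anonymous strategyproof mechanism with expected cost at most
$(R+O(\delta))\,\OPT+O(\varepsilon n)$, for all $\delta$ below an absolute
constant (Theorem~\ref{thm:main}). The mechanism does not need to know
$\varepsilon$ or $\delta$. An additive term of order $\varepsilon n$ also
arises in~\cite{BGT}.
\item For \emph{second facility location on a line}, we give an anonymous
strategyproof mechanism with ratio $R$ that uses no advice
(Theorem~\ref{thm:second}). The previous bound was $3$~\cite{BGT}.
\end{enumerate}
Like the theorem it improves, the first result concerns small $\delta$. Our
proof gives a very small threshold on $\delta$ and a large constant in
$O(\delta)$, and we have not tried to optimize either. We do not claim that
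$R$ is the best possible ratio.

\subsection{Our Techniques}

\paragraph{Capping the proportional draw.}
In Example~\ref{ex}, the agent at $2$ is twice as likely to be chosen as an
agent at $1$. We cap the probability of each report in terms of the harm that
choosing it can cause to the reports below it. A common water level then
redistributes the freed probability, with a slight tilt away from the lowest
reports. To prove strategyproofness, we move an agent to its true location in
infinitesimal pieces and show that no piece loses.

\paragraph{Drawing only extreme reports.}
The predictions already reveal every large cluster, so reports are needed
only to detect small ones. On a line, a small optimal cluster consists of
extreme agents. We therefore draw only among the $K$ leftmost and $K$
rightmost reports. The other agents are represented by a predicted default
location for the second facility.

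\paragraph{Randomizing the first facility.}
If one optimal cluster is small, the first facility should be near the
median. If both are large, it should be at a predicted center. The
predictions cannot distinguish these cases, so we randomize between the two
choices. The resulting loss is charged to the non-extreme agents, who do not
pay the factor $R$ of the draw.

\subsection{Related Work}

\paragraph{Two facilities without predictions.}
The optimal deterministic ratio on the line is $n-2$~\cite{PT,FT}. The
randomized bounds of~\cite{MP,Jia} come from mixing the proportional
mechanism with a second mechanism whose worst cases are different. Ma and
Peng~\cite{MP} also prove a lower bound of $(1+\sqrt2)/2$.

\paragraph{Facility location with predictions.}
This direction was initiated by Agrawal et al.~\cite{ABGOT} and by Xu and
Lu~\cite{XL}. The latter give a deterministic two-facility mechanism with
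guarantees linear in $n$. The work closest to ours is~\cite{BGT}. From it we
take the plan of fixing the first facility by predictions alone and then
solving a second facility problem. Our Lemma~\ref{lem:pair} adapts its
robustness argument for balanced $k$-medians.

\paragraph{Second facility location.}
The tight ratio of $3$ for the proportional draw is proved in~\cite{BGT}.
Qin, Fang and Liu~\cite{QFL} study the same problem as facility location
under a prelocated facility, and prove a randomized lower bound of $1.0425$.

\section{Preliminaries}

For a multi-set $V\subset\R$ and a point or pair $F$, let
$d(x,F)=\min_{y\in F}|x-y|$ and $\cost(V,F)=\sum_{x\in V}d(x,F)$. The true
locations are $X=(x_1,\dots,x_n)$, and $\OPT$ is the minimum of $\cost(X,F)$
over all pairs $F$. We write $s_+=\max(s,0)$.

\begin{definition}[MAC predictions~\cite{BGT}]
$X'=(x'_1,\dots,x'_n)$ is \emph{$(\varepsilon,\delta)$-MAC} for $X$ if
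$|x_i-x'_i|>\varepsilon$ for at most $\delta n$ indices $i$.
\end{definition}

A mechanism is \emph{strategyproof} if, for all predictions and all reports
of the other agents, a truthful report minimizes an agent's expected distance
to the nearer facility.

When the first facility is at $0$, a second facility at $y$ gives an agent at
$x$ the \emph{saving} $u_x(y)=(|x|-|x-y|)_+$. For $x>0$ this equals $y$ on
$[0,x]$, equals $2x-y$ on $[x,2x]$, and is $0$ elsewhere.

\begin{lem}\label{lem:saving}
Let $x,g>0$. Then
\[
u_x(g)-u_x(y)\le
\begin{cases}
(1-y/g)\,u_x(g)\cdot\mathbf 1[x>y] & \text{if } 0\le y\le g,\\
(1-g/y)\min(y,2x,2g)\cdot\mathbf 1[g/2<x<y] & \text{if } y>g.
\end{cases}
\]
\end{lem}

\begin{proof}
When the indicator is zero, the left side is at most $0$. Otherwise, in the
first case $u_x(y)=y\ge(y/g)u_x(g)$. In the second case put $s=2\min(x,g)$,
so that $u_x(g)=s-g$. The left side is at most $y-g=(1-g/y)y$. If $s<y$, it
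is also at most $s-g\le(1-g/y)s$.
\end{proof}

\section{Robustness of the Location Estimators}\label{sec:robust}

In this section $X$ and $X'$ differ in at most $r$ entries, and $m$ is a
median of $X'$. Given an integer $K<n/2$, let $X_E$ consist of the $K$
smallest and the $K$ largest points of $X$. Let $X_M$ consist of the
remaining, middle points.

\subsection{The Median}

\begin{lem}\label{lem:median}
If $r\le K\le n/8$, then for every $g\in\R$,
\[
\cost(X_M,m)+4K|g-m|\le(1+24K/n)\cost(X_M,g).
\]
\end{lem}

\begin{proof}
By symmetry let $g>m$. At least $n/2-r-K\ge n/4$ points of $X_M$ are at most
$m$, so $g-m\le4\cost(X_M,g)/n$. At most $n/2+r-K$ points of $X_M$ exceed
$m$, so $\cost(X_M,m)-\cost(X_M,g)\le2r(g-m)$. The claim follows since
$2r+4K\le6K$.
\end{proof}

\subsection{The Restricted $2$-Median}

\begin{definition}
For an integer $1\le t\le n/2$, let $J$ be the interval from the $t$-th
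smallest to the $t$-th largest prediction. A \emph{$t$-restricted $2$-median}
is a pair $H\subset J$ that minimizes $\cost(X',H)$ and has $m$ weakly
between its two points.
\end{definition}

Such a minimizer exists. If both points lie on one side of $m$, moving the
nearer one to $m$ does not increase the cost.

\begin{lem}\label{lem:pair}
Let $t\ge5r$. Suppose that $X$ has an optimal pair $G$ in which each point is
the strictly nearer one for at least $4t$ agents. Then every $t$-restricted
$2$-median $H$ satisfies $\cost(X,H)\le(1+10r/t)\,\OPT$.
\end{lem}

\begin{proof}
Each point of $G$ is a median of its cluster. It thus has at least $2t$ true
locations, and at least $2t-r\ge t$ predictions, weakly on each side. Hence
$G\subset J$ and $\cost(X',H)\le\cost(X',G)$. Let $d_H$ be the Hausdorff
distance between $G$ and $H$. Since $|d(x,H)-d(x,G)|\le d_H$ for all $x$,
\[
\cost(X,H)-\OPT\le2r\,d_H .
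\]
Each point of $G$ or $H$ is a nearest point of its own pair for at least
$t-r$ true locations $x$. For each such $x$, the distance from that point to
the other pair is at most $d(x,G)+d(x,H)$. Summing gives
$d_H\le(\cost(X,H)+\OPT)/(t-r)$. Now substitute and use
$2r/(t-r)\le2.5r/t\le1/2$.
\end{proof}

Write $H=\{a,b\}$ with $|a-m|\le|b-m|$, and let $L=|b-a|$. Let $\nu$ be the
number of predictions strictly nearer to $b$ than to $a$. Let $\bar X'$ be
obtained by projecting every prediction onto the segment between $a$ and $b$,
and put
\[
C=\cost(\bar X',m),\qquad D=\cost(\bar X',H).
\]

\begin{lem}\label{lem:CD}
We have $D\le C$ and $\cost(\bar X',a)\le C+2D$. The points of $\bar X'$ that
are strictly nearer to $b$ have total distance at most $C+D$ from $a$. In
particular, $\nu L\le4C$.
\end{lem}

\begin{proof}
Assume $a=0\le m\le L/2$ and $b=L$. Projection lowers $\cost(X',H)$ and
$\cost(X',m)$ by the same amount, so $D\le C$ by the optimality of $H$. Let
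$D_0\le D$ be the sum of the points of $\bar X'$ that are at most $m$. These
are at least half of the points, so
\[
\cost(\bar X',0)-C=\sum_{x\in\bar X',\,x\le m}(2x-m)
+\sum_{x\in\bar X',\,x>m}m\le2D_0 .
\]
The points above $L/2$ sum to at most $\cost(\bar X',0)-D_0\le C+D$. They
also sum to at least $\nu L/2$.
\end{proof}

\section{Randomized Mechanisms for $2$-Facility Location on a Line}

We first treat the case where one facility is given. We then use the
estimators of Section~\ref{sec:robust} to choose that facility.

\subsection{The Second Facility Location Problem}

Let the first facility be at $0$. The reports that take part in the draw are
called \emph{tickets}. We define the probabilities of the positive tickets.
Those of the negative tickets are defined by reflection, in a separate
computation.

\begin{definition}[Capped probabilities]\label{def:cap}
Let the positive tickets lie at $0<y_1<\dots<y_k$, with multiplicities
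$w_1,\dots,w_k$. Let $\sigma$ be the total absolute value of the negative
tickets, and assume that $S=\sigma+\sum_iw_iy_i>0$. Fix a \emph{reserve}
$f\ge0$. For $z>0$ put
\[
B(z)=\sum_{i:\,0<y_i\le z}w_iy_i,\qquad
T(z)=\sum_{i:\,0<y_i\le z}w_i\min(z,2y_i).
\]
The \emph{main axis} $(0,S-\sigma]$ is divided into the intervals
$I_i=(B(y_i)-w_iy_i,\,B(y_i)]$. The negative tickets are represented by a
separate \emph{shadow axis} $I_0=(0,\sigma]$. Set $\tau(v)=v$ on $I_0$, and
$\tau(v)=v+T(y_i)-B(y_i)$ on $I_i$ for $i\ge1$. For $Z>0$ let
\[
\Delta(v)=\max\{Z-\theta v,\ f,\ \tau(v)\},\qquad
P_i=\alpha\int_{I_i}\frac{dv}{\Delta(v)},\qquad
M(Z)=\sum_{i=0}^kP_i .
\]
The \emph{level} is the least positive $Z\ge f$ with $M(Z)\le1$. The
\emph{capped probability} of $y_i$ is the value of $P_i$ at this level.
\end{definition}

The term $\tau$ is the cap, and $\theta v$ is the tilt. The level exists
because $M$ is continuous, strictly decreasing for $Z>f$, and tends to $0$ as
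$Z\to\infty$; if $f=0$, it also tends to $\infty$ as $Z\to0$. Note that
$M=1$ whenever the level exceeds $f$.

\begin{alg}[$\Capped(h,K,b,f)$]\label{alg:capped}
The parameters are a first facility $h$, an integer $K\ge1$, a default
location $b$ and a reserve $f\ge0$.
\begin{enumerate}[nosep]
\item Translate so that $h=0$. The tickets are the positive ones among the
$K$ largest reports and the negative ones among the $K$ smallest reports. Let
$S$ be their total absolute value.
\item Give each ticket location its capped probability.
\item If $f>0$, give an additional probability $(1-\alpha S/f)_+$ to $b$.
\item Give any remaining probability to $h$. Draw $y$ and return $\{h,y\}$.
\end{enumerate}
\end{alg}

These probabilities sum to at most $1$. To see this, suppose by symmetry that
the level of the positive side is at most that of the negative side. Since
$\tau(v)\ge v$, the negative tickets then receive in total at most the
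quantity $P_0$ of the positive side. So step~2 uses probability at most
$M\le1$. If $f>0$, it also uses at most $\alpha S/f$, because $\Delta\ge f$.

\begin{thm}[Second facility]\label{thm:second}
Suppose that $f=0$ or $f\ge26K|b-h|$. Let $Y$ be the multi-set of tickets.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\Capped(h,K,b,f)$ is strategyproof.
\item For every $g\in\R$,
\[
\E\,\cost(Y,\{h,y\})\le R\cost(Y,\{h,g\})+0.272f .
\]
\item Let $f>0$ and $b\ne h$. Let $V$ be any multi-set with
$2\sum\min(|x-h|,|b-h|)\le f$, where the sum is over the $x\in V$ that are
strictly nearer to $b$ than to $h$. Then
\[
\E\,\cost(V,\{h,y\})\le\cost(V,\{h,b\})+\alpha\cost(Y,\{h,b\}).
\]
\end{enumerate}
In particular, $\Capped(h,n,h,0)$ is a strategyproof $R$-approximation for
second facility location.
\end{thm}

Part (a) is proved in Appendix~\ref{app:sp}, and parts (b) and (c) in
Appendix~\ref{app:apx}. In Example~\ref{ex} with $N$ large,
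$\Capped(0,n,0,0)$ selects the agent at $2$ with probability
$\alpha\ln(1+1/N)$. Its cost tends to $R$, so the analysis is tight.

\subsection{The $2$-Facility Location Mechanism}

Let $\beta>0$ be a sufficiently small absolute constant. The constants hidden
in $O(\beta)$ below do not depend on $\beta$.

\begin{alg}[\textsc{Predict-And-Cap}]\label{alg:main}\leavevmode
\begin{enumerate}[nosep]
\item If $n<\beta^{-3}$, return an optimal pair for $X'$.
\item Let $t=\lceil\beta^2n\rceil$. From $X'$ compute $m$, a $t$-restricted
$2$-median $H=\{a,b\}$, and $L,\nu,C,D$ as in Section~\ref{sec:robust}.
\item If $\nu\le\beta n$, let $K=\lceil2\beta n\rceil$ and run
$\Capped(m,K,m,0)$.
\item Otherwise let
\[
K=4t,\qquad f=2(C+D)+26KL,\qquad
p=\min\bigl\{1,\ (5/4-2D/C)_+\bigr\}.
\]
With probability $p$ run $\Capped(a,K,b,f)$. With probability $1-p$ run
$\Capped(m,K,m,0)$.
\end{enumerate}
\end{alg}

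In step~4 we have $C\ge\nu L/4>0$, so $p$ is well defined.

\begin{thm}\label{thm:main}
Algorithm~\ref{alg:main} is anonymous and strategyproof. If $X'$ is
$(\varepsilon,\delta)$-MAC for $X$ and $\delta\le\beta^3$, its expected cost
is at most $(R+O(\delta))\,\OPT+O(\varepsilon n)$.
\end{thm}

\begin{proof}
The reports are used only as a multi-set. The probability $p$ and all the
parameters of $\Capped$ depend only on $X'$, so strategyproofness follows
from Theorem~\ref{thm:second}(a).

Assume first that $\varepsilon=0$, and let $r=\lfloor\delta n\rfloor$. In
step~1 we have $r=0$, and the output is optimal. Otherwise $r\le\beta t$,
$t\le2\beta^2n$ and $4t\le K\le3\beta n$.

For $h\in\{a,m\}$, let $\ALG_h$ be the expected cost of the run with first
facility $h$, and let $f_h$ be its reserve. The tickets are points of $X_E$.
The $K$ smallest points of $X$ are at most $m$, and the $K$ largest are at
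least $m$. Hence a point of $X_E$ that is not a ticket lies between $h$ and
$m$. Theorem~\ref{thm:second}(b) now gives, for every $g'$,
\begin{equation}\label{eq:basic}
\ALG_h\le\cost(X_M,h)+R\cost(X_E,\{h,g'\})+2K|h-m|+0.272f_h .
\end{equation}

Call a pair $G=\{g,g'\}$ \emph{lopsided} if one of its points, $g$, is a
nearest point of $G$ for all of $X_M$. For such a pair,
$\cost(X_E,\{h,g'\})\le\cost(X_E,G)+2K|g-h|$. Using $R<2$ and
Lemma~\ref{lem:median}, we get
\begin{equation}\label{eq:lop}
\ALG_m\le(1+O(\beta))\cost(X_M,g)+R\cost(X_E,G)\le R\cost(X,G).
\end{equation}

Now fix an optimal pair $G$. If it is not lopsided, then each of its points
is the strictly nearer one for more than $K\ge4t$ agents. In that case
Lemma~\ref{lem:pair} gives
\[
\cost(X,H)\le(1+10\delta/\beta^2)\,\OPT .
\]
So it suffices to bound the expected cost by $R\cost(X,G)$ when $G$ is
lopsided, and by $R\cost(X,H)$ when it is not.

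\medskip\noindent\emph{Case 1: step 3 is executed.}
At most $\nu+r\le K$ agents are strictly nearer to $b$ than to $a$, so $H$ is
lopsided. Both bounds follow from~\eqref{eq:lop}, applied to $G$ or to $H$.

\medskip
In the other two cases step~4 is executed. Then
$KL\le8\beta\nu L\le32\beta C$ by Lemma~\ref{lem:CD}. Let $C_0\ge0$ be the
total distance from $X_M$ to the segment between $a$ and $b$. Any point or
pair $F$ in this segment satisfies
\begin{equation}\label{eq:transfer}
\bigl|\cost(X_M,F)-C_0-\cost(\bar X',F)\bigr|\le(2K+r)L=O(\beta)\,C .
\end{equation}
Write $\lambda=D/C\in[0,1]$.

\medskip\noindent\emph{Case 2: step 4 is executed and $G$ is lopsided.}
By~\eqref{eq:transfer} and Lemma~\ref{lem:CD},
$\cost(X_M,a)\le\cost(X_M,m)+2D+O(\beta)C$. Also
$0.272f=0.544(C+D)+O(\beta)C$ and $K|a-m|=O(\beta)C$. Arguing as
for~\eqref{eq:lop},
\[
\ALG_a\le(1+O(\beta))\cost(X_M,g)+R\cost(X_E,G)
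+(0.544+2.544\lambda+O(\beta))\,C .
\]
The quadratic $(5/4-2\lambda)(0.544+2.544\lambda)$ has maximum
$0.895\ldots$, so $p\,(0.544+2.544\lambda)<0.9$. By~\eqref{eq:transfer} and
Lemma~\ref{lem:median}, $C\le(1+O(\beta))\cost(X_M,g)$. Averaging
with~\eqref{eq:lop}, the expected cost is at most
\[
(1.9+O(\beta))\cost(X_M,g)+R\cost(X_E,G)\le R\cost(X,G).
\]

\noindent\emph{Case 3: step 4 is executed and $G$ is not lopsided.}
For $V=X$, the sum in Theorem~\ref{thm:second}(c) is at most
$C+D+rL\le f/2$, by Lemma~\ref{lem:CD}. That theorem gives the first bound
below. The second follows from~\eqref{eq:basic} with $g'=b$, together
with~\eqref{eq:transfer}:
\begin{align*}
\ALG_a&\le\cost(X_M,H)+R\cost(X_E,H),\\
\ALG_m&\le\cost(X_M,H)+R\cost(X_E,H)+C-D+O(\beta)C .
\end{align*}
If $p=1$ we are done. Otherwise $C<8D$, and by the AM--GM inequality,
\[
(1-p)(1-\lambda)\le(2\lambda-\tfrac14)(1-\lambda)
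=\tfrac94\lambda-(2\lambda^2+\tfrac14)
\le(\tfrac94-\sqrt2)\lambda<0.84\lambda .
\]
The extra terms in $\ALG_m$ therefore contribute at most $(0.84+O(\beta))D$
to the expected cost. By~\eqref{eq:transfer} and $C<8D$, we have
$D\le(1+O(\beta))\cost(X_M,H)$. The expected cost is thus at most
\[
(1.84+O(\beta))\cost(X_M,H)+R\cost(X_E,H)\le R\cost(X,H).
\]

\noindent\emph{Positive $\varepsilon$.}
Obtain $\tilde X$ from $X$ by moving each agent with
$|x_i-x_i'|\le\varepsilon$ to $x_i'$. Then $X'$ is $(0,\delta)$-MAC for
$\tilde X$. After sorting, $X$ and $\tilde X$ differ by at most $\varepsilon$
in each entry. So replacing $X$ by $\tilde X$ changes $\OPT$, and every cost
of $X$, $X_M$ or $X_E$, by at most $\varepsilon n$. The reports entered the
analysis only through~\eqref{eq:basic} and Theorem~\ref{thm:second}(c).
Inequality~\eqref{eq:basic} still holds up to $O(\varepsilon n)$, since an
extreme point that is not a ticket is within $\varepsilon$ of the segment
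between $h$ and $m$. We apply Theorem~\ref{thm:second}(c) with $V=\tilde X$.
The analysis then goes through for $\tilde X$ with an additive error of
$O(\varepsilon n)$.
\end{proof}

\section{Conclusion and Future Directions}

The lower bound of Ma and Peng~\cite[Theorems 4.1 and 4.2]{MP} uses two
profiles that differ in a single agent. Taking one of them as the prediction
shows that it also holds with MAC advice, for every fixed $\delta>0$ and
$n\to\infty$. For $\varepsilon=0$ and $\delta\to0$, the best ratio therefore
lies between $(1+\sqrt2)/2\approx1.207$ and $R<1.927$. Closing this gap is
open, as is the corresponding gap for second facility location. It would also
be useful to obtain similar guarantees for moderate values of $\delta$, and
for metric spaces other than the line.

\appendix

\section{Strategyproofness of the Capped Mechanism}\label{app:sp}

In both appendices $h=0$, and we use the notation of
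Definition~\ref{def:cap}. We allow real multiplicities $w_i\ge0$, and we set
$y_0=0$ for the shadow axis.

\subsection{The Effect of the Caps}

We have $T(z)-B(z)=\sum_{i\ge1}w_i\min((z-y_i)_+,y_i)$. Hence, on either
axis,
\begin{equation}\label{eq:tau}
\tau(v)-v\text{ is nondecreasing},\qquad v\le\tau(v)\le2v,\qquad
\max\{Z-\theta v,\tau(v)\}\ge6Z/7 .
\end{equation}
Each axis thus splits into three consecutive, possibly empty segments. They
are the \emph{low} segment where $\Delta=Z-\theta v$, a segment where
$\Delta=f$, and the \emph{high} segment where $\Delta=\tau$. If $Z=f$, the
low segments are empty. Put
\[
\ell_i=\alpha\int_{I_i\cap\,\mathrm{low}}\frac{dv}{\Delta^2},\qquad
c_i=\alpha\int_{I_i\cap\,\mathrm{high}}\frac{dv}{\Delta^2}.
\]
Ties in the maximum defining $\Delta$ occur at finitely many points, and
$\Delta\ge6Z/7$. So each $P_i$ is continuously differentiable in $Z$,
$\sigma$ and the multiplicities, with $\partial P_i/\partial Z=-\ell_i$. When
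the level exceeds $f$, it is continuously differentiable in $\sigma$ and the
multiplicities, by the implicit function theorem.

The next lemma is what limits the size of $\theta$.

\begin{lem}\label{lem:key}
At the level $Z$,
\begin{equation}\label{eq:K1}
2\sum_{i\ge1}c_i+\theta\ell_0\le\frac\alpha Z,\qquad
2c_0+\theta\sum_{i\ge1}\ell_i\le\frac\alpha Z .
\end{equation}
Moreover, for every $z>0$,
\begin{equation}\label{eq:K2}
2\max\{f,T(z)\}\sum_{y_i>z}c_i\le\tfrac{12}{13}\,\alpha .
\end{equation}
\end{lem}

\begin{proof}
Fix one axis, and let $s'Z$ be the length of the low segment of the other
axis. On that segment $v\le Z-\theta v$, so $s'\le6/7$. The term
of~\eqref{eq:K1} that contains $\theta$ is at most
$\theta\alpha s'Z/(6Z/7)^2\le\alpha s'/Z$. If the fixed axis has no high
segment, we are done.

Otherwise its high segment starts at some $v^*=sZ$. We have
$2v^*\ge\tau(v^*+)\ge\max\{Z-\theta v^*,f\}$, so $s\ge6/13$. Let
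$\xi=\int dv/\tau$ over this high segment. Since $M\le1$ and $\Delta\le Z$
outside the high segments, $\xi\le1/\alpha-s-s'$. Numerically,
\[
e^{6/13-1/\alpha}=e^{6/13}(6/7)^7=0.5392\ldots>7/13 .
\]
Thus $e^{-\xi}\ge\frac7{13}(1+s+s'-\frac6{13})$, which gives
\[
0<\kappa:=2(1-e^{-\xi})\le\tfrac{12}{13}-\bigl(s+s'-\tfrac6{13}\bigr)
\le\min\bigl\{\tfrac{12}{13},\ 1-\theta s-s'\bigr\}.
\]
For $v>v_1\ge v^*$, the first property in~\eqref{eq:tau} gives
$\tau(v)\ge\tau(v_1+)\exp\bigl(\int_{v_1}^vdv'/\tau(v')\bigr)$. Therefore
\[
2\int_{v>v_1}\frac{dv}{\tau^2}
\le\frac{2}{\tau(v_1+)}\int_0^\xi e^{-\zeta}\,d\zeta
=\frac{\kappa}{\tau(v_1+)} .
\]
For $v_1=v^*$, the right side is at most
$\frac{1-\theta s-s'}{(1-\theta s)Z}\le\frac{1-s'}Z$. This
proves~\eqref{eq:K1}. On the main axis, the choice $v_1=\max\{v^*,B(z)\}$ has
$\tau(v_1+)\ge\max\{f,T(z)\}$. This proves~\eqref{eq:K2}.
\end{proof}

\subsection{The Marginal Gain from a Ticket}

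Fix an agent at $x>0$. Write $u=u_x$ and $u_i=u(y_i)$, so that $u_0=0$. The
agent's expected saving is
\[
U=A+(1-\alpha S/f)_+\,u(b),\qquad\text{where }A=\sum_iP_iu_i ,
\]
and the second term of $U$ is absent if $f=0$. We compute the rate at which
$A$ changes when multiplicity is added at a location $z>0$. Define
\[
q(z)=\frac{\alpha z}{\max\{Z-\theta B(z),f,T(z)\}},\qquad
\rho_i(z)=\begin{cases}\theta z\ell_i&\text{if }y_i\le z,\\
c_i\min(y_i,2z)&\text{if }y_i>z,\end{cases}\qquad
\eta=q-\sum_{i\ge0}\rho_i .
\]

Add multiplicity at $z$ at unit rate, and at first raise $Z$ at rate
$\theta z$. The new piece of the axis gives probability to $z$ at rate
$q(z)$. On an existing interval with $y_i\le z$, only $Z$ changes. On an
interval with $y_i>z$, the value $Z-\theta v$ is unchanged and $\tau$ grows
at rate $\min(y_i,2z)$. In both cases the interval loses probability at rate
$\rho_i(z)$. Hence $M$ changes at rate $\eta(z)$.

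If $Z>f$, a further change of $Z$ restores $M=1$. It removes $\eta(z)$ from
the intervals in proportion to the $\ell_i$, and we put
$\bar u=\sum_i\ell_iu_i/\sum_i\ell_i$. If $Z$ is held at $f$, then all
$\ell_i$ vanish, so the rates above are still correct, and we put $\bar u=0$.
In either case $A$ changes at rate
\[
\Phi(z)=\sum_{i\ge0}\rho_i(z)\,(u(z)-u_i)+\eta(z)\,(u(z)-\bar u).
\]
Set $\Phi(0)=0$. At $z=y_i$, both $q$ and $\rho_i$ jump by
$y_i(\theta\ell_i-c_i)$. So $\eta$ is continuous, and so is $\Phi$.

We now rewrite $\Phi$ with nonnegative coefficients. Let
\[
z^*=\inf\{z>0:T(z)>\max(Z-\theta B(z),f)\}\in(0,\infty].
\]
Then $c_i=0$ if $0<y_i<z^*$, and $\ell_i=0$ if $y_i>z^*$. In particular,
$0\le\bar u\le\min(x,z^*)$. Let $\rho(z)=\sum_{y_i>z}\rho_i(z)$, and define
\[
\begin{array}{lll}
Q(z)=z\,(\alpha/Z-\theta\ell_0),\quad&
\Psi(z)=\theta z\sum_{0\le y_i\le z}\ell_i\,(u(z)-u_i)\quad&
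\text{for }z<z^*,\\[3pt]
Q(z)=\alpha z/T(z),&\Psi(z)=0&\text{for }z\ge z^*.
\end{array}
\]
For $z<z^*$, integrating the derivative of $1/\Delta$ along the main axis
gives $q(z)/z=\alpha/Z+\theta\sum_{0<y_i\le z}\ell_i$, and so $\eta=Q-\rho$.
For $z\ge z^*$, we have $q=Q$ and $\sum_{y_i\le z}\rho_i(z)(u_i-\bar u)=0$.
In both ranges,
\begin{align}
\Phi(z)&=\Psi(z)+\sum_{y_i>z}\rho_i(z)(u(z)-u_i)
+(Q(z)-\rho(z))(u(z)-\bar u)\label{eq:Phi1}\\
&=\Psi(z)+Q(z)(u(z)-\bar u)-\sum_{y_i>z}\rho_i(z)(u_i-\bar u).
\label{eq:Phi2}
\end{align}
We will use the following bounds, where derivatives are taken away from
finitely many points:
\begin{equation}\label{eq:elastic}
0\le\rho\le Q,\qquad 0\le zQ'\le Q,\qquad 0\le z\rho'\le\rho .
\end{equation}
The first follows from~\eqref{eq:K1} for $z<z^*$, and from~\eqref{eq:K2} for
$z\ge z^*$. The second follows from $0\le zT'\le T$. The third is immediate
from the definition of $\rho_i$.

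\begin{lem}\label{lem:Phi}
The marginal gain has the following properties.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $\Phi(z)\le0$ for $z\ge2x$. Also, $\Phi(z)\ge0$ if $u(z)\ge u_i$ for
all $i$ with $w_i>0$.
\item $\Phi$ is nonincreasing on $[x,2x]$.
\item $\Phi(z)\le(z/x)\,\Phi(x)$ for $0\le z\le x$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By~\eqref{eq:Phi1}, $\Phi(z)$ is a nonnegative combination of the
differences $u(z)-u_i$ and $u(z)-\bar u$. An index $i\ge1$ with $w_i=0$ has
coefficient zero.

(ii) Here $u(z)=2x-z$. The function $z(2x-z-u_i)$ is nonincreasing for
$z\ge x$, so $\Psi'\le0$. For $y_i>z$, the derivative $\rho_i'$ is nonzero
only if $y_i>2z$, and then $u_i=0$. Hence, by~\eqref{eq:Phi2}
and~\eqref{eq:elastic},
\[
\Phi'\le-Q+Q'u(z)+(\rho'-Q')\bar u\le-Q+x\max(Q',\rho')\le0 .
\]

(iii) Here $u(z)=z$. Let $\mu=\min(x,z^*)$. For $\mu<z<x$,
formula~\eqref{eq:Phi2} gives
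\[
z\Phi'-\Phi=zQ'(z-\bar u)+Q\bar u+\sum_{z<y_i<2z}\rho_i\,(u_i-\bar u)
\ge(Q-\rho)\bar u\ge0 .
\]
So $\Phi(z)/z$ is nondecreasing on $[\mu,x]$.

It remains to show that $\Phi(z)\le(z/\mu)\Phi(\mu)$ for $z<\mu$. We compare
each term of~\eqref{eq:Phi1} with its left limit at $\mu$. The ratio
$\Psi(z)/z=\theta\sum_i\ell_i(z-y_i)_+$ is nondecreasing, which handles
$\Psi$. Every other term has the form $\varphi(z)(z-e)$, where either
\[
\varphi(z)=c_i\min(y_i,2z)\ \text{ and }\ e=u_i,
\qquad\text{or}\qquad
\varphi=Q-\rho\ \text{ and }\ e=\bar u .
\]
In both cases $\varphi$ is nonnegative and nondecreasing on $(0,\mu)$. For
$Q-\rho$ this follows from~\eqref{eq:K1}. If $e\le\mu$, then
$z-e\le(z/\mu)(\mu-e)$ and $\varphi(z)\le\varphi(\mu-)$. If $e>\mu$, the term
is of the first kind, so $\varphi(z)\ge(z/\mu)\varphi(\mu-)$, while
$z-e\le\mu-e<0$. Either way,
$\varphi(z)(z-e)\le(z/\mu)\,\varphi(\mu-)(\mu-e)$.
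\end{proof}

To account for the default, let $\gamma=\alpha u(b)/f$ if $\alpha S<f$, and
let $\gamma=0$ otherwise. Adding multiplicity at $z$ changes $U$ at rate
$\Gamma(z)=\Phi(z)-\gamma z$.

\begin{lem}\label{lem:Gamma}
Let $\sum_iw_i\le K$, and let $f=0$ or $f\ge26K|b|$. Then
$\Gamma(z)\le\Gamma(x)$ for all $z\ge0$. If $y\ge x$ and all positive tickets
are at least $y$, then $\Gamma(z)\le\Gamma(y)$ for all $z\ge y$.
\end{lem}

\begin{proof}
Parts (i) and (ii) of Lemma~\ref{lem:Phi} give the second claim, and the
first claim for $z\ge x$. For $z<x$, part (iii) gives
$\Gamma(z)\le(z/x)\Gamma(x)$, so it suffices to show that $\Gamma(x)\ge0$.
This follows from part (i) unless $\alpha S<f$. In that case $Z=f$, and
\[
\Phi(x)=xq(x)-\sum_{y_i>x}\rho_i(x)u_i,\qquad
q(x)=\frac{\alpha x}{\max\{f,T(x)\}} .
\]
If $T(2x)\le f$, then $c_i=0$ whenever $u_i>0$. Hence
$\Phi(x)=\alpha x^2/f\ge\gamma x$. Otherwise
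$\max\{f,T(x)\}\le T(2x)\le2Kx$. By~\eqref{eq:K2} we have
$\rho(x)\le\frac{12}{13}q(x)$, and so
\[
\Phi(x)\ge\frac{xq(x)}{13}\ge\frac{\alpha x}{26K}
\ge\frac{\alpha x|b|}{f}\ge\gamma x .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:second}(a)}

An agent at $0$ has cost zero, so by symmetry consider an agent at $x>0$.

\emph{Moving a whole ticket.}
Fix $\sigma$ and at most $K-1$ positive tickets. Let $U(z)$ be the agent's
expected saving when one more ticket is placed at $z\ge0$, where $z=0$ means
no ticket. We claim that
\begin{equation}\label{eq:move}
U(z)\le U(y)
\end{equation}
in two situations: when $y=x$, and when $z\ge y\ge x$ and all the fixed
tickets are at least $y$.

If $f=0$ and $S=0$ at $z=0$, then $U(0)=0$ and the claim for $z=0$ is
trivial. In all other cases with $z\ne y$, put multiplicity $s$ at $y$ and
$1-s$ at $z$, for $s\in[0,1]$. The level is a positive continuous function of
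$s$. Let $\Omega$ be the relatively open set where it exceeds $f$. On
$\Omega$ we have $dA/ds=\Phi(y)-\Phi(z)$, with $\Phi$ computed at the current
multiplicities, and this derivative is bounded.

If $f=0$, then $\Omega=[0,1]$. If $f>0$, let $A_f(s)$ be the continuously
differentiable function obtained by holding $Z$ at $f$. The difference
$A-A_f$ is continuous, vanishes outside $\Omega$, and has bounded derivative
on $\Omega$. It is therefore Lipschitz, with derivative zero almost
everywhere outside $\Omega$.

Thus, in both cases, $U$ is Lipschitz in $s$ and $dU/ds=\Gamma(y)-\Gamma(z)$
almost everywhere. This is nonnegative by Lemma~\ref{lem:Gamma}, which
proves~\eqref{eq:move}.

\emph{Arbitrary misreports.}
A misreport cannot decrease $\sigma$. For fixed positive tickets, increasing
$\sigma$ weakly raises the level and weakly lowers the default probability,
so it cannot increase $U$. We may therefore keep $\sigma$ at its truthful
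value.

Take the positive parts of the other agents' reports, padded with zeros if
needed, and let $y$ be the $K$-th largest. If the agent reports $z$, the
positive tickets are the $K-1$ largest of these values together with
$\max(z,y)$, with zeros discarded. If $x\ge y$, truthful reporting puts the
last ticket at $x$. If $x<y$, it puts the last ticket at $y$, and a misreport
can only move that ticket upward. In both cases~\eqref{eq:move} shows that
the misreport does not help. \qed

\section{Approximation Guarantees of the Capped Mechanism}\label{app:apx}

Fix $g>0$, and for $i\ge0$ put $W_i=\sum_{j>i}w_ju_{y_j}(g)$. The value of
$\alpha$ comes from the identity
\begin{equation}\label{eq:alpha}
\int_0^W\frac{dv}{\max(W-\theta v,\,v)}=7\ln\frac76=\frac1\alpha
\qquad(W>0).
\end{equation}

\begin{lem}\label{lem:level}
Let $f=0$. Then $Z\ge W_0$, and $\Delta\ge W_i$ on $I_i$ for every $i\ge0$.
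\end{lem}

\begin{proof}
Scale so that $g=1$. Suppose first that $\sigma=0$ and that all tickets
exceed $1/2$. Let $W=W_0$. We show that $M(W)\ge1$, which implies $Z\ge W$.

Parametrize the main axis by the cumulative multiplicity $\omega\in(0,N]$.
Let $y(\omega)$ be the ticket location there, and let $\bar y=\min(y,1)$.
Then
\[
dv=y\,d\omega,\qquad \tau\le\omega y,\qquad
W=\int_0^N(2\bar y-1)\,d\omega .
\]
At $Z=W$, let the low segment end at $\omega^*$. The high segment contributes
at least $\ln(N/\omega^*)$ to $M/\alpha$. Put
$\bar v=\int_0^{\omega^*}\bar y\,d\omega$. This is at most $\omega^*$, and at
most the length of the low segment. From
$W\le(2\bar v-\omega^*)+(N-\omega^*)$ we get
\[
\frac N{\omega^*}\ge2-\frac{2\bar v-W}{\omega^*}.
\]
If $2\bar v<W$, then $N/\omega^*>2$. The high segment is then nonempty, and
it starts at $6W/13$ or later because $\tau(v)\le2v$. So
$M(W)/\alpha\ge6/13+\ln2>1/\alpha$. If $2\bar v\ge W$, then
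$N/\omega^*\ge2-(2\bar v-W)/\bar v=W/\bar v$. By~\eqref{eq:alpha},
\[
\frac{M(W)}\alpha\ge\int_0^{\bar v}\frac{dv}{W-\theta v}
+\Bigl(\ln\frac W{\bar v}\Bigr)_+\ge\frac1\alpha .
\]

In general, fix $i$ with $W_i>0$. Delete the shadow axis and all tickets
$y_j$ with $j\le i$ or $y_j\le1/2$. By the case just treated, the remaining
instance has level at least $W_i$. Now restore the deleted length
continuously, always at the start of its axis, taking the tickets in
decreasing order.

Suppose that length is restored at unit rate while $Z$ rises at rate
$\theta$. The new piece adds mass at rate $\alpha/Z$. On the same axis,
$Z-\theta v$ is unchanged at existing points, and $\tau$ grows at rate at
most $2$. On the other axis only $Z$ changes. By~\eqref{eq:K1}, $M$ does not
decrease. Hence the true level rises at rate at least $\theta$. At the end,
$Z\ge W_i+\theta\cdot(\text{deleted length})$. This gives $Z\ge W_i$, and
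$Z-\theta v\ge W_i$ on $I_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}(b)]
The cases $g=0$ and $S=0$ are trivial, so by symmetry let $g>0$. Put
$W(y)=\sum_{j\ge1}w_ju_{y_j}(y)$. Then $W(g)=W_0$, $W(y_0)=0$ and
$\cost(Y,\{0,g\})=S-W_0$. Counting only the savings from the draws of
positive tickets,
\begin{equation}\label{eq:excess}
\E\,\cost(Y,\{0,y\})\le\cost(Y,\{0,g\})+(1-M)W_0
+\sum_{i\ge0}P_i\,(W_0-W(y_i)).
\end{equation}

If $y_i>g$, Lemma~\ref{lem:saving} gives, for every $v\in I_i$,
\[
W_0-W(y_i)\le(1-g/y_i)\sum_{1\le j<i}w_j\min(y_i,2y_j)
\le(1-g/y_i)\,\Delta(v).
\]
So the $i$-th term of the sum in~\eqref{eq:excess} is at most
$\alpha w_i(y_i-g)=\alpha w_i\,d(y_i,\{0,g\})$.

If $y_i\le g$, the same lemma gives $W_0-W(y_i)\le(1-y_i/g)W_i$. So the
$i$-th term is at most
\[
\alpha|I_i|(1-y_i/g)+e_i,\qquad\text{where }
e_i=\alpha\int_{I_i}\frac{(W_i-\Delta)_+}{\Delta}\,dv .
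\]
The first summand equals $\alpha\sigma$ for $i=0$, and is at most
$\alpha w_i\,d(y_i,\{0,g\})$ for $i\ge1$. Apart from the $e_i$, these bounds
add up to at most $\alpha\cost(Y,\{0,g\})$. It remains to show that
\begin{equation}\label{eq:err}
(1-M)W_0+\sum_ie_i\le0.272f .
\end{equation}

Suppose that $W_0\ge7f/6$. By Lemma~\ref{lem:level}, the level computed
without a reserve is at least $7f/6$. By~\eqref{eq:tau}, the reserve then
changes neither $\Delta$ nor the level. So $M=1$, and every $e_i$ vanishes by
Lemma~\ref{lem:level}.

Suppose now that $W_0<7f/6$, and put $s=S/f$. The quantity $(W_i-\Delta)_+$
is at most $f/6$, and it vanishes unless $W_i>f$. Since
$W_i\le\sum_{j>i}|I_j|$, the intervals with $W_i>f$ have total length at most
$(S-f)_+$. Using $\Delta\ge f$ and $M\le1$, we get
\[
\sum_ie_i\le\frac f6\min\{1,(s-1)_+\}.
\]
If $M<1$, then $Z=f$ and $\Delta(v)\le\max(f,2v)$ on both axes. As
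$W_0\le S$, this gives
\[
(1-M)W_0\le f\,\psi(s)_+,\qquad\text{where }
\psi(s)=s-\alpha s\int_0^s\frac{dv}{\max(1,2v)} .
\]
The function $\psi$ increases on $[0,1/2]$, and for $s\ge1/2$ we have
$\psi'(s)=1-\alpha-\frac\alpha2\ln(2s)$. Its maximum is
$\frac\alpha4e^{2/\alpha-2}=0.2713\ldots$, which proves~\eqref{eq:err} for
$s\le1$. For $s\ge1$ we have $\psi'<-1/6$. The left side of~\eqref{eq:err} is
then at most $f\max\{\psi(1),1/6\}<0.272f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}(c)]
By symmetry let $b>0$, and put $W_V(y)=\sum_{x\in V}u_x(y)$. The assumption
on $V$ gives $W_V(b)\le f/2$. We need to show that
$\E[W_V(b)-W_V(y)]\le\alpha\cost(Y,\{0,b\})$.

Suppose that $S>f/2$. The output differs from $b$ with probability at most
$\alpha S/f$, so the left side is at most $\alpha S/2$. On the other hand,
$\cost(Y,\{0,b\})\ge S-Kb\ge S/2$, because $S>13Kb$.

Suppose that $S\le f/2$. Then $Z=f$ and $\Delta\equiv f$ on both sides. Each
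ticket $y$ is drawn with probability $\alpha|y|/f$, and all the remaining
probability goes to $b$. It is therefore enough to show that
\[
W_V(b)-W_V(y)\le f\,d(y,\{0,b\})/|y| .
\]
For $y<0$ this follows from $W_V(b)\le f$. For $0<y\le b$,
Lemma~\ref{lem:saving} bounds the left side by $(1-y/b)f$, and
$y(1-y/b)\le d(y,\{0,b\})$. For $y>b$, Lemma~\ref{lem:saving} and the
assumption on $V$ bound it by $(1-b/y)f$, which equals the right side.
\end{proof}

\end{document}
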